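# How far can multiple robustness be verified? Principal survival causal effects with discrete covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiply robust estimator of principal survival causal effects is consistent when one of three combinations of four working models is correct. We ask how far the data can verify this premise. We keep the usual identification assumptions and suppose that the covariates take $K$ values, a positivity bound is known, and event and censoring times are continuous. A confidence interval that remains valid when the working models fail must, for some covariate distribution, have length of order at least
$$\min\{1,\ n^{-1/2}+K^{1/2}\min(K,n)^{1/4}/n\},$$
even in a randomized trial in which all four models are exactly right. We construct a valid interval that attains this order whenever any one of the three combinations is fitted with parametric accuracy. Root-$n$ precision can therefore be verified exactly when $K=O(n^{2/3})$, and consistency exactly when $K=o(n^{3/2})$. If the correct models include none of the three combinations, the worst-case thresholds fall to $n^{1/2+o(1)}$ and $n^{1+o(1)}$. When all four fits are accurate and $K=o(n^{2/3})$, a diagnostic based on pairs of patients certifies that the original estimator, with sample splitting, has negligible bias.

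## 1. Introduction

### 1.1 Model checking in ADAPTABLE and motivating question

The ADAPTABLE trial randomized 15,076 patients to a high or a low dose of aspirin, and many took the other dose. Cheng et al. (2023) estimated the effect of assignment on survival within each compliance stratum. Their estimator combines working models for the propensity score ($\pi$), the principal scores ($e$), the censoring time ($C$) and the event time ($T$). By their Proposition 1, it is consistent when the correct models include one of
$$\{\pi,e,C\},\qquad \{\pi,T\},\qquad \{e,T\}.$$
We call these the *protective sets*.

An analyst does not know whether this premise holds. Cheng et al. examine it by checking covariate balance after principal score weighting. Could a better diagnostic remove the need to assume it?

To make the question precise, we require a confidence interval to cover even when every working model is wrong, and ask how short it can be when the models happen to be right. This formulation allows any routine of fitting, checking and refitting. We take the covariates to be discrete, as all but age are in ADAPTABLE, and call each of their $K$ possible values a *profile*.

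### 1.2 Related literature and our contributions

The estimator and balance check of Cheng et al. extend those of Jiang, Yang and Ding (2022) and Ding and Lu (2017). Structure-agnostic optimality theory takes bounds on the nuisance errors as given (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025; Gu et al., 2026). Liu, Mukherjee and Robins (2020) use the higher-order influence functions of Robins et al. (2008) to detect bias, but passing their test does not establish that the bias is small.

The closest causal work is Zeng et al. (2024), which quantifies the difficulty identified by Robins and Ritov (1997). For an uncensored average treatment effect with $K$ profiles, they show that standard estimators have error $O(n^{-1/2}+K/n)$, and they give a minimax lower bound of order $n^{-1/2}+K/(n\log n)$. Their faster rates require additional structure to be assumed. We instead ask what can be gained from structure that must be checked, in the spirit of adaptive confidence sets (Cai and Low, 2004; Robins and van der Vaart, 2006).

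Under the assumptions of Section 2, we obtain the following worst-case orders, each capped at one.

| Accurately fitted models | Shortest valid interval | Root-$n$ length up to | Vanishing length up to |
|---|---|---|---|
| Include a protective set | $n^{-1/2}+K^{1/2}\min(K,n)^{1/4}/n$ | $K\asymp n^{2/3}$ | $K=o(n^{3/2})$ |
| Include no protective set | $n^{-1/2}+K^{1-o(1)}/n$ | $K=n^{1/2+o(1)}$ | $K=n^{1+o(1)}$ |

Correct models thus give a polynomial gain even when they are not trusted. One protective set gives the whole gain, and the list of protective sets cannot be extended.

The exponents in the first row also arise in testing whether two discrete distributions are close in Hellinger distance (Diakonikolas and Kane, 2016). We borrow collision statistics, and the device of hiding rare values among common ones, from that literature (Batu et al., 2013; Chan et al., 2014).

Two further steps are needed here. First, censoring contributes a Stieltjes integral of one error against another (Westling et al., 2024), which we bound from data without smoothness of the true hazards. Second, we need an estimator whose bias under a single protective set can be checked as sharply as under all four models.

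## 2. Notation, estimands, and assumptions

We observe independent copies of $\mathcal O=(X,Z,S,U,\delta)$. Here $X\in\{1,\dots,K\}$, with $K$ known and unknown probabilities $f_x$. The binary variables $Z$ and $S$ are the assigned and received treatments, $U=\min(T,C)$, and $\delta=\mathbb I(T\le C)$.

Let $\pi_z(x)=\mathbb P(Z=z\mid x)$ and $p_{zs}(x)=\mathbb P(S=s\mid Z=z,x)$. In the cell $(Z,S)=(z,s)$, let $\mathcal S_{zs}(t\mid x)$ and $\mathcal S^C_{zs}(t\mid x)$ be the survival functions of $T$ and $C$, with cumulative hazards $\Lambda^T_{zs}$ and $\Lambda^C_{zs}$. We rescale time so that the time of interest is $1$.

We adopt the four identification assumptions of Cheng et al.: unconfounded assignment, monotonicity, principal ignorability, and independence of $T$ and $C$ given $(X,Z,S)$. Fix a stratum $g$: compliers ($c$), always low-dose takers ($n$), or always high-dose takers ($a$). It receives treatment $s_z$ under assignment $z$, and has principal score
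$$e_g(x)=\gamma_*+\gamma_1p_{11}(x)+\gamma_0p_{01}(x).$$
For $g=c,n,a$, respectively, $(s_1,s_0)=(1,0),(0,0),(1,1)$ and $(\gamma_*,\gamma_1,\gamma_0)=(0,1,-1),(1,-1,0),(0,0,1)$. By their Theorem 1, the principal survival causal effect is
$$\Delta=\frac{\theta_1-\theta_0}{e_g},\qquad \theta_z=\mathbb E\{e_g(X)\mathcal S_{zs_z}(1\mid X)\},\qquad e_g=\mathbb E\{e_g(X)\}.$$

**Assumption 1.** *(Positivity and continuity) For a known $\eta\in(0,1/20]$, we have $e_c\ge\eta$ and $\mathbb P(Z=z,S=s,U\ge1\mid x)\ge\eta$ for all $z,s,x$. The conditional distributions of $T$ and $C$ have no atoms in $[0,1]$.*

Let $\mathcal P$ be the set of observed-data laws satisfying Assumption 1 and $p_{11}(x)\ge p_{01}(x)$ for all $x$. Each is compatible with the identification assumptions: draw the stratum from the principal scores, and draw the potential event and censoring times independently from the laws of the corresponding cell. An interval $I$, of length $|I|$, is *honest* on a class of laws if it covers $\Delta$ with probability at least $1-\alpha$ under each of them. Throughout, $\alpha<1/2$ is fixed.

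We use $n\ge2$ patients for evaluation and a separate training sample of size at most $n$ for fitting. Asymptotic statements refer to sequences of laws in $\mathcal P$, with $K$ allowed to grow.

**Assumption 2.** *(Bounded fits) For a fixed $L\ge1/\eta$, the fitted probabilities $\hat\pi_z$ and $\hat p_{zs}$ are at least $1/L$. The fitted cumulative hazards start at zero and are nondecreasing and $L$-Lipschitz on $[0,1]$.*

The analyst can enforce Assumption 2 by interpolation and truncation. Our coverage guarantees need nothing else from the fits. Our length guarantees use the following notion.

**Definition.** The fit for $\pi$ or $e$ is *accurate* if its maximum error over profiles is $O_p(n^{-1/2})$. The fit for $m\in\{C,T\}$ is *accurate* if the true hazards are at most $L$, $\omega_n(1)=O_p(1)$, and $\omega_n(n^{-1/4})=o_p(1)$. Here $\omega_n$ is the modulus of continuity in time of $\sqrt n(\hat\Lambda^m_{zs}-\Lambda^m_{zs})$, maximized over $z,s,x$.

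This is the standard behavior of correct logistic and Cox models with a fixed number of bounded regressors, nondegenerate information, and continuous hazards bounded below $L$ (Andersen and Gill, 1982). The training sample can be any fixed fraction of the data, and the Breslow estimator can be interpolated linearly on a grid of mesh $n^{-1/2}$.

Finally, write
$$\bar K=\min(K,n),\qquad \rho_n=\min\{1,\ n^{-1/2}+K^{1/2}\bar K^{1/4}/n\}.$$

## 3. Limits of model checking

### 3.1 All four working models correct

Fix the four functions $\vartheta=(\pi,p,\mathcal S^C,\mathcal S)$. Let $\mathcal P(\vartheta)$ contain the laws with these functions and arbitrary profile probabilities. Call $\vartheta$ *interior* if, for all $z,s,x$,
$$\mathbb P(Z=z,S=s,U\ge1\mid x)\ge2\eta,\qquad e_c(x)\ge2\eta,\qquad \mathcal S_{zs}(1\mid x)\le1-\eta.$$

**Theorem 1.** *(Lower bound) For every $\epsilon>0$ there are $c>0$ and $n_0$, depending only on $\epsilon$ and $\eta$, with the following property. Let $n\ge n_0$, let $K\ge1$, and let $\vartheta$ be interior. Let $I$ be based on at most $2n$ patients and be honest on the laws in $\mathcal P$ that share the propensity score and censoring distribution of $\vartheta$. Then*
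$$\sup_{P\in\mathcal P(\vartheta)}P(|I|\ge c\rho_n)\ge1-2\alpha-\epsilon .$$

The proof is in Appendix A.1. The interval may depend on $\vartheta$, so the bound applies to an analyst who has been handed perfect fits but must verify them. It also applies to a randomized trial with known censoring.

The construction alters compliance and survival together in many rare profiles. The alteration is invisible in a profile seen only once, and the few rare profiles seen twice are masked by repeats of commoner profiles.

**Remark 1.** *(What the balance check detects)* Consider a randomized trial whose logistic maximum likelihood fits have limits $\bar p_{zs}$. For a regressor $V$, the signed mean difference underlying the metric $\mathrm{SMD}_n$ of Cheng et al. converges to
$$e_n^{-1}\mathbb E\{V(p_{10}-p_{00}\bar p_{10}/\bar p_{00})\}=e_n^{-1}\mathbb E\{V\bar p_{10}(1-p_{00}/\bar p_{00})\}.$$
The equality uses the score equation $\mathbb E\{V(p_{10}-\bar p_{10})\}=0$. This metric therefore vanishes whenever the model in arm $0$ is correct, however wrong the model for $e_n(X)=p_{10}(X)$ may be. The mechanism is the one behind the exact balance of overlap weights (Li, Morgan and Zaslavsky, 2018).

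### 3.2 No protective set correct

**Theorem 2.** *(The protective sets are exhaustive) Suppose $\mathcal A\subset\{\pi,e,C,T\}$ contains no protective set, and fix an integer $k\ge2$ and $\epsilon>0$. There is $c>0$ such that, for all sufficiently large $n$ and $K$, the functions in $\mathcal A$ can be fixed with the following property. Let $\mathcal P'$ be the laws in $\mathcal P$ having those functions. Every interval based on at most $2n$ patients and honest on $\mathcal P'$ satisfies*
$$\sup_{P\in\mathcal P'}P\{|I|\ge c\min(1,K^{1-1/k}/n)\}\ge1-2\alpha-\epsilon .$$

The proof is in Appendix A.2. Here the functions in $\mathcal A$ are known and trusted, and the rate is still slow.

## 4. Attaining the lower bound

### 4.1 A diagnostic based on pairs of patients

Let $J=\lceil\log_2n\rceil$, and let $\mathcal I_j$ partition $[0,1)$ into $2^j$ equal intervals. Define the residual
$$\hat M^T(H)=\delta\,\mathbb I(U\in H)-\int_H\mathbb I(U\ge t)\,d\hat\Lambda^T_{ZS}(t\mid X),$$
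and define $\hat M^C$ with $1-\delta$ and $\hat\Lambda^C$. For $m\in\{C,T\}$ and $0\le j\le J$, form the vector
$$\xi_{mj}=\big(\mathbb I(Z=z,S=s)\hat M^m(H)\big)_{z,s\in\{0,1\},\,H\in\mathcal I_j}.$$
For the other two models, put $\xi_{\pi0}=Z-\hat\pi_1(X)$ and $\xi_{e0}=(\mathbb I(Z=z)\{S-\hat p_{z1}(X)\})_{z=0,1}$, with $\xi_{mj}=0$ for $j\ge1$. With the fits held fixed, we measure the error of model $m$ in profile $x$ by
$$b_m(x)=n^{-1/2}+\sum_{j=0}^J\|\mathbb E(\xi_{mj}\mid x)\|,$$
where the norm is Euclidean.

Suppose $N_x\ge2$ evaluation patients have profile $x$. Let $R_{mj}(x)$ be the average inner product of their vectors $\xi_{mj}$ over distinct pairs. Set
$$\hat D_m=\bar K^{1/4}+J^2+\sum_{j=0}^J\Big\{\sum_{x:N_x\ge2}R_{mj}(x)\Big\}_+^{1/2}.$$
Define $\hat D'_m$ in the same way, with $N_xR_{mj}(x)$ in place of $R_{mj}(x)$. These statistics are large when patients with identical covariates have similar residuals. Write $\lambda_x=nf_x$.

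**Proposition 1.** *(Upper confidence bounds for model error) Under Assumptions 1–2, there is $\kappa=\kappa(\alpha,L)$ such that, with probability at least $1-\alpha$, for all four models $m$,*
$$\sum_x(\lambda_x\wedge1)^2b_m(x)^2\le\kappa\hat D_m^2,\qquad \sum_x\lambda_x(\lambda_x\wedge1)b_m(x)^2\le\kappa\hat D_m'^2 .$$
*If fit $m$ is accurate, then $\hat D_m=O_p(\bar K^{1/4}+J^2)$ and $\hat D'_m=O_p(\bar K^{1/4}+J^2)+o_p(n^{1/4})$.*

The proof is in Appendix B.

### 4.2 Certifying the multiply robust estimator

For $q=(q_0,q_1)\in[0,1]^2$ and a function $v:[0,1]\to[0,1]$, define
$$\psi(q)=\gamma_*+\gamma_1q_1+\gamma_0q_0+\frac{\gamma_Z}{\hat\pi_Z}(S-q_Z),$$
$$\psi_z(q,v)=v(0)\psi(q)+\frac{\mathbb I(Z=z,S=s_z)\,\hat e_g}{\hat\pi_z\hat p_{zs_z}}\left\{\frac{\mathbb I(U\ge1)}{\hat{\mathcal S}^C_{zs_z}(1)}+\int_0^1\frac{v\,d\hat M^C}{\hat{\mathcal S}^C_{zs_z}}-v(0)\right\}.$$
All fits are evaluated at $X$. Let $\hat\psi$ and $\hat\psi_z$ be these scores at $q=(\hat p_{01},\hat p_{11})$ and at
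$$v(t)=\hat v_z(t):=\hat{\mathcal S}_{zs_z}(1)/\hat{\mathcal S}_{zs_z}(t).$$
With $\mathbb P_n$ the evaluation-sample average, $\mathbb P_n(\hat\psi_1-\hat\psi_0)/\mathbb P_n\hat\psi$ is the estimator of Cheng et al., in the form given in their Remark 3. Given the fits, the total bias of its numerator and denominator terms is
$$B=|\mathbb E\hat\psi-e_g|+\sum_z|\mathbb E\hat\psi_z-\theta_z|.$$

**Theorem 3.** *(Bias certificate) Suppose Assumptions 1–2 hold, and let $\hat B=n^{-1}\sum_m(\sqrt K\hat D_m+\hat D_m'^2)$.*

*(i) There is $\kappa=\kappa(\alpha,\eta,L)$ such that $P(B\le\kappa\hat B)\ge1-\alpha$ for every $P\in\mathcal P$.*

*(ii) If all four fits are accurate and $K=o(n^{2/3})$, then $\hat B=o_p(n^{-1/2})$.*

*(iii) If $K/n^{2/3}\to\infty$, no upper confidence bound for $B$ with the guarantee in (i) is $O_p(n^{-1/2})$ along all sequences of laws at which the fits are exact.*

The proof is in Appendix C.2. In case (ii), the data show that the bias is negligible on the root-$n$ scale.

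### 4.3 An honest interval that adapts to each protective set

The certificate $\hat B$ can be large when only one protective set is correct. To handle this case, we update $q$ and $v$ using other patients with the same profile.

For evaluation patient $i$, list the earlier evaluation patients with profile $X_i$, counting backwards from $i$. Those in odd positions are donors for $q$, and those in even positions are donors for $v_0$ and $v_1$. Start from the fitted values and process the donors from earliest to latest.

- A donor for $q$ with data $(Z',S')$ replaces $q_{Z'}$ by $S'$.
- A donor for $v_z$ has no effect unless $(Z',S')=(z,s_z)$. In that case, for every $t<U'$, it replaces $v_z(t)$ by $1$ if $U'\ge1$, by $0$ if it had an event before time $1$, and by $v_z(U')$ if it was censored before time $1$.

The second rule is a randomized form of Efron's (1967) redistribution to the right. The inverse probability weights keep their fitted values.

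Let $\tilde e$ and $\tilde\theta_z$ be the averages of the updated scores $\psi(q)$ and $\psi_z(q,v_z)$. Define
$$\hat R=\min\Big\{\frac Kn,\ \frac{\sqrt K}{n}\min_{\mathcal A\text{ protective}}\sum_{m\in\mathcal A}\hat D_m\Big\},$$
$$\hat I=\big\{d\in[-1,1]:|\tilde\theta_1-\tilde\theta_0-d\,\tilde e|\le\kappa(n^{-1/2}+\hat R)\big\}.$$

**Theorem 4.** *(Verified triple robustness) Under Assumptions 1–2, there is $\kappa=\kappa(\alpha,\eta,L)$ such that:*

*(i) $\hat I$ is honest on $\mathcal P$ for every $n$ and $K$, whatever the fits;*

*(ii) $|\hat I|=O_p(n^{-1/2}+K/n)$, whatever the fits;*

*(iii) $|\hat I|=O_p(\rho_n)$ if the fits in some protective set are accurate.*

The proof is in Appendix C.3. The updates confine the bias to the first few patients of each profile. What remains vanishes when a protective set is fitted exactly, and is controlled by the first sum in Proposition 1. Part (iii) matches Theorem 1 with no logarithmic loss.

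## 5. Implications for ADAPTABLE

Apart from age, Table 2 of Cheng et al. lists sixteen binary covariates and one with four levels. These give $2^{18}=262{,}144$ possible profiles. At $n=15{,}076$, we have $n^{2/3}\approx610$ and $n^{3/2}\approx1.9\times10^6$.

In order of magnitude, the trial lies in the range $n\ll K\ll n^{3/2}$. In this range, correct working models permit honest intervals that shrink, but root-$n$ length cannot be guaranteed without further assumptions. This comparison ignores constants and concerns the worst covariate distribution. It is not evidence that the published estimates are biased.

## 6. Discussion

With discrete covariates, triple robustness has a counterpart in which no working model needs to be trusted. The same three sets of models govern both properties, and $\rho_n$ is the exact order of precision that the data can verify.

The results have several limits. Our constants are conservative, and practical use would require sharper calibration. Theorem 2 and Theorem 4(ii) differ by a factor $K^{o(1)}$. We treat one time point, and favorable covariate distributions may allow shorter intervals. Finally, the diagnostics concern the working models only. Principal ignorability and monotonicity still call for sensitivity analysis.

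## Appendix A. Proofs of the lower bounds

For a conditional law $Q$ of $(Z,S,U,\delta)$, let $e(Q)$ be the principal score of stratum $g$, and put $\theta(Q)=e(Q)\{\mathcal S_{1s_1}(1)-\mathcal S_{0s_0}(1)\}$. Then
$$\Delta=\sum_xf_x\theta(Q_x)\Big/\sum_xf_xe(Q_x).$$
In this appendix, $(z,s)=(1,1)$ if $g\in\{a,c\}$, and $(z,s)=(0,0)$ if $g=n$. Thus $s=s_z$ and $\gamma_{1-z}=\pm1$.

We use a standard reduction. Suppose two priors, supported where $I$ is honest, give sample distributions within total variation $\epsilon/3$. Suppose they place $\Delta$, with probability at least $1-\epsilon/3$, in respective sets at distance $d$. Under the first prior, $I$ then meets both sets with probability at least $1-2\alpha-\epsilon$. Hence
$$P(|I|\ge d)\ge1-2\alpha-\epsilon\quad\text{for some }P\text{ in the support of the first prior.}\tag{1}$$

### A.1 Proof of Theorem 1

*Step 1: perturbing one profile.* Let $Q_x$ be the conditional law under $\vartheta$, and write $\mathcal S=\mathcal S_{zs}(1\mid x)$. Define $Q_x^\pm$ by two changes. Add $\pm\eta/2$ to $p_{1-z,1}(x)$. In cell $(z,s)$, multiply the distribution of $T$ by the density
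$$1\pm(\eta/2)\{\mathbb I(T\ge1)-\mathcal S\}.$$
Because $\vartheta$ is interior, both laws satisfy the constraints defining $\mathcal P$. They retain $\pi$ and $\mathcal S^C$.

The two changes affect different arms, and each is affine in the observed law. Hence $Q_x^++Q_x^-=2Q_x$. The average of $e(Q_x^\pm)$ is $e(Q_x)$, whereas
$$\tfrac12\{\theta(Q_x^+)+\theta(Q_x^-)\}-\theta(Q_x)=(2z-1)\gamma_{1-z}(\eta/2)^2\mathcal S(1-\mathcal S).\tag{2}$$
This difference has the same sign for all $x$ and magnitude at least $\eta^4/2$.

*Step 2: the priors.* By discarding profiles, assume $K\le n^{3/2}$. Then $d_n=K^{1/2}\bar K^{1/4}/n\le1$. For a small $c_0\le1/2$, put
$$\varpi=\bar K/(2K),\qquad \ell=c_0\bar K^{1/4}K^{-1/2}.$$
Give profile $1$ the weight $\ell_1=4n$. Independently, make each other profile *common*, with $\ell_x=1$, with probability $\varpi$, and otherwise *rare*, with $\ell_x=\ell$. Take $f_x\propto\ell_x$.

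The first prior uses $Q_x$ in every profile, so it is supported on $\mathcal P(\vartheta)$. The second uses $Q_x^\pm$ in the rare profiles, with independent fair signs.

*Step 3: the priors are hard to distinguish.* First draw a Poisson$(\ell_x)$ number of patients from each profile. Profiles are then independent under both priors. Under the first, the density of $k$ patients in profile $x\ge2$, relative to $Q_x^{\otimes k}$, is at least $\varpi e^{-1}/k!$.

The two densities agree for $k\le1$. For $k\ge2$ they differ by at most $(2\ell)^k/k!$, because $Q_x^\pm\le2Q_x$. The chi-squared divergence for one profile is therefore at most
$$\frac e\varpi\sum_{k\ge2}\frac{(4\ell^2)^k}{k!}\le\frac{16e\ell^4}{\varpi}=\frac{32e\,c_0^4}{K}.$$
The total divergence is at most $\exp(32e\,c_0^4)-1$.

At least $2n$ patients are drawn, except with probability at most $1/n$. Given the weights, signs and total count, the randomly ordered patients are independent draws from the normalized law. For small $c_0$ and large $n$, the two distributions of a sample of size $2n$ are thus within total variation $\epsilon/3$.

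*Step 4: the effects are separated.* Let $\Delta_0\in[-1,1]$ be the ratio of the means of $\sum\ell_x\theta_x$ and $\sum\ell_xe_x$ under the first prior. Here $\theta_x$ and $e_x$ are evaluated at the conditional law drawn for profile $x$. Put
$$Y=\sum_x\ell_x(\theta_x-\Delta_0e_x),\qquad\text{so that}\qquad \Delta-\Delta_0=Y\Big/\sum_x\ell_xe_x .$$
The denominator lies in $[4\eta n,7n]$ with probability $1-O(1/n)$.

Under the first prior, $\mathbb EY=0$. Under the second, (2) gives $|\mathbb EY|\ge c_1nd_n$ for some $c_1>0$ when $K\ge2$. Under either prior,
$$\operatorname{Var}Y\le4K(\varpi+\ell^2)\le6\bar K.$$
Since $nd_n\ge\bar K^{3/4}$, Chebyshev's inequality separates the two distributions of $\Delta$ by a constant multiple of $d_n$, once $\bar K$ exceeds a constant. Now (1) gives a lower bound of order $d_n$.

*Step 5: the parametric term.* Put all mass on one profile. Compare $Q_1$ with the law obtained from the second change of Step 1 alone, with $\eta/2$ replaced by $c_0n^{-1/2}$. The chi-squared divergence per patient is at most $c_0^2/n$, and $\Delta$ changes by at least $c_0\eta^2n^{-1/2}$. So (1) gives a bound of order $n^{-1/2}$, which also dominates $d_n$ when $\bar K$ is bounded. Taking the larger bound proves the theorem. ∎

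### A.2 Proof of Theorem 2

The set $\mathcal A$ is contained in $\{\pi,C\}$, $\{e,C\}$, $\{\pi,e\}$ or $\{T,C\}$, so it suffices to treat these four.

Let $Q$ have $\pi_1=1/2$, $p_{11}=p_{00}=2/3$, and all hazards equal to $1/4$. For $t\in[0,1/10]$, put $Q_t=(1-t)Q+tQ'$, where $Q'$ modifies $Q$ as follows. Write $\mathcal S=e^{-1/4}$.

| $\mathcal A$ | Modification giving $Q'$ | Value under $Q_t$ |
|---|---|---|
| $\{\pi,C\}$ | In arm $z$, everyone receives $s$, and $T$ is conditioned on $T<1$ | $\mathcal S_{zs}(1)=2(1-t)\mathcal S/(2+t)$ |
| $\{e,C\}$ | Everyone is assigned $z$; in cell $(z,s)$, $T$ is conditioned on $T<1$ | $\mathcal S_{zs}(1)=(1-t)\mathcal S/(1+t)$ |
| $\{\pi,e\}$ | In cell $(z,s)$, the data are conditioned on $U\ge1$ | $\mathcal S_{zs}(1)=\{(1-t)\mathcal S^2+t\}^{1/2}$ |
| $\{T,C\}$ | Everyone is in cell $(1-z,s)$ | $p_{1-z,s}=(1+5t)/(3+3t)$ |

In the third row, $\delta$ remains a fair coin independent of $U$. The mixture therefore corresponds to independent, identically distributed $T$ and $C$. In every row, $Q_t$ satisfies the constraints of $\mathcal P$, and the functions in $\mathcal A$ do not depend on $t$.

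In the first three rows, $e(Q_t)$ is affine in $t$, and $\theta(Q_t)$ is an affine function plus a nonzero multiple of the displayed function. In the last row, $\theta(Q_t)=0$, and $e(Q_t)$ is a constant plus or minus the displayed function. Thus, for any $\Delta_0$ bounded away from zero, the $k$th derivative of
$$\phi(t)=\theta(Q_t)-\Delta_0e(Q_t)$$
has constant sign and is bounded away from zero.

By discarding profiles, assume $K^{1-1/k}\le n$. Give each profile $x\ge2$ mass $c_0K^{-1/k}/n$ and conditional law $Q_{t_x}$. Profile $1$ takes the remaining mass and has law $Q$, except that its event hazards in arm $1$ are $1/8$.

Draw the $t_x$ independently, with mass $\binom kl2^{1-k}$ at $l/(10k)$. The first prior uses the even $l\in\{0,\dots,k\}$, and the second uses the odd $l$. These distributions have equal moments up to order $k-1$. The sample distributions therefore agree unless some profile $x\ge2$ occurs at least $k$ times. That event has probability at most $(2c_0)^k$.

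Let $\Delta_0$ be the ratio of the means of $\theta_1-\theta_0$ and $e_g$ under the first prior. For small $c_0$, it is close to $e^{-1/8}-e^{-1/4}>0$. The variable $e_g(\Delta-\Delta_0)$ has mean zero under the first prior. Under the second, its mean is a nonzero $k$th difference of $\phi$ times a factor of order $K^{1-1/k}/n$. Its standard deviation under either prior is $O(K^{1/2-1/k}/n)$. Since $\eta\le e_g\le1$, Chebyshev's inequality and (1) finish the proof. ∎

## Appendix B. Proof of Proposition 1

From here on, expectations are conditional on the training sample. The symbol $\lesssim$ hides constants depending only on $\eta$, $L$ and the stated error probability.

*Step 1: variance.* Fix $m$ and $\iota\in\{0,1\}$. Put
$$W_j=\sum_{x:N_x\ge2}N_x^\iota R_{mj}(x),\qquad w_x=\mathbb E\{N_x^\iota\mathbb I(N_x\ge2)\},\qquad a_{xj}=\|\mathbb E(\xi_{mj}\mid x)\|^2 .$$
Then $\mu_j:=\mathbb EW_j=\sum_xw_xa_{xj}$. For $\iota=0$,
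$$w_x\ge\{1-(1-f_x)^{\lfloor n/2\rfloor}\}^2\gtrsim(\lambda_x\wedge1)^2,\qquad \sum_xw_x\le\bar K.$$
For $\iota=1$,
$$w_x=\lambda_x\{1-(1-f_x)^{n-1}\}\gtrsim\lambda_x(\lambda_x\wedge1),\qquad \sum_xw_x\le n.$$

We have $\|\xi_{mj}\|\le1+L$. For $m\in\{C,T\}$, each coordinate $\zeta$ is a count minus a compensator lying in $[0,L2^{-j}]$. Hence $\mathbb E(|\zeta|\mid x)\le|\mathbb E(\zeta\mid x)|+2L2^{-j}$. For independent copies $\xi,\xi'$ in profile $x$, it follows that
$$\mathbb E\langle\xi,\xi'\rangle^2\lesssim\sum_\zeta\{\mathbb E(|\zeta|\mid x)\}^2\lesssim a_{xj}+2^{-j}.$$
The same bound is immediate for $m\in\{\pi,e\}$. Also, $\operatorname{Var}\langle\xi,\mathbb E\xi\rangle\lesssim a_{xj}$. The variance formula for a U-statistic of order two gives
$$\operatorname{Var}\{R_{mj}(x)\mid N_x\}\lesssim a_{xj}/N_x+2^{-j}/N_x^2 .$$
Profiles are independent given the counts, and at most $\bar K$ of them are repeated. The expected conditional variance of $W_j$ is therefore $\lesssim\mu_j+2^{-j}\bar K$.

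The conditional mean of $W_j$ is $\sum_xa_{xj}N_x^\iota\mathbb I(N_x\ge2)$. Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Moreover, $\operatorname{Var}\{N_x^\iota\mathbb I(N_x\ge2)\}\lesssim w_x$. This is clear for $\iota=0$. For $\iota=1$, the variance is at most both $2\lambda_x+1$ and $2\lambda_x^2$. Since $a_{xj}\lesssim1$, we conclude that
$$\operatorname{Var}W_j\lesssim\mu_j+2^{-j}\bar K .$$

*Step 2: concentration.* Apply Chebyshev's inequality at level $j$ with error probability proportional to $(j+1)^{-2}$. With any prescribed probability below one, for all $j$ simultaneously,
$$|W_j-\mu_j|\le\mu_j/2+\epsilon_j,\qquad \epsilon_j\lesssim(j+1)^2+(j+1)2^{-j/2}\bar K^{1/2}.$$
Because $\sum_j\epsilon_j^{1/2}\lesssim J^2+\bar K^{1/4}$, the statistic $\hat D_m$ or $\hat D'_m$ is then within constant factors of
$$D=\bar K^{1/4}+J^2+\sum_j\mu_j^{1/2}.$$
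Minkowski's inequality and $\sum_xw_x\le n$ give $\{\sum_xw_xb_m(x)^2\}^{1/2}\le D$. A union bound over $m$ and $\iota$ proves the first assertion.

*Step 3: accurate fits.* Put $r_m=\sum_j\max_xa_{xj}^{1/2}$, so that $\sum_j\mu_j^{1/2}\le(\sum_xw_x)^{1/2}r_m$. The second assertion follows once $r_m=o_p(n^{-1/4})$. This is immediate for $\pi$ and $e$.

For $C$ and $T$, the mean of a coordinate is the integral of a nonincreasing $[0,1]$-valued function against $\Lambda^m-\hat\Lambda^m$ over an interval of length $2^{-j}$. Integration by parts and the bound on the hazards give
$$\max_xa_{xj}^{1/2}\lesssim\min\{2^{j/2}n^{-1/2}\omega_n(2^{-j}),\ 2^{-j/2}\}.$$
Levels with $2^j\le n^{1/4}$ contribute $O_p(n^{-3/8})$. Summing the two geometric series shows that the other levels contribute $\lesssim\{n^{-1/2}\omega_n(n^{-1/4})\}^{1/2}=o_p(n^{-1/4})$. ∎

## Appendix C. Proofs of the upper bounds

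### C.1 Bias within a profile

Fix $x$ and $z$, and suppress $x$ and the cell $(z,s_z)$ from the notation. Put
$$R=\mathcal S\mathcal S^C,\qquad v^*(t)=\mathcal S(1)/\mathcal S(t).$$
The mean of $\hat M^m$ in this cell is the signed measure $d\nu^m=R\,d(\Lambda^m-\hat\Lambda^m)$, whose total variation is at most $1+L$.

Since $d\nu^C/\hat{\mathcal S}^C=-\mathcal S\,d(\mathcal S^C/\hat{\mathcal S}^C)$, the braces in $\psi_z$ have mean zero in the cell when $v=v^*$. For fixed $q$ and $v=v^*+h$, we therefore have
$$\mathbb E\{\psi(q)\mid x\}-e_g(x)=\beta(q):=\sum_{z'}\gamma_{z'}\Big(\frac{\pi_{z'}}{\hat\pi_{z'}}-1\Big)(p_{z'1}-q_{z'}),\tag{3}$$
$$\mathbb E\{\psi_z(q,v)\mid x\}-e_g(x)\mathcal S(1)=v(0)\beta(q)+h(0)\{e_g(x)-\Omega\}+\Omega\int_0^1\frac{h\,d\nu^C}{\hat{\mathcal S}^C},\tag{4}$$
where $\Omega=\hat e_g\pi_zp_{zs_z}/(\hat\pi_z\hat p_{zs_z})$. The scores and $\Omega$ are bounded. By positivity,
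$$|\pi-\hat\pi|\lesssim b_\pi,\qquad |p-\hat p|\lesssim b_e,\qquad |e_g(x)-\Omega|\lesssim b_\pi+b_e.$$

The following lemma uses a dyadic form of Young's (1936) argument for Stieltjes integrals.

**Lemma 1.** *Let $h_0=\hat v_z-v^*$. Then*
$$\|h_0\|_\infty\lesssim b_T,\qquad \sup_t|\nu^C[0,t]|\lesssim b_C,\qquad \Big|\int_0^1\frac{h_0\,d\nu^C}{\hat{\mathcal S}^C}\Big|\lesssim b_Tb_C .$$

*Proof.* Let $m\in\{C,T\}$, and write $\|\nu^m\|_j^2=\sum_{H\in\mathcal I_j}\nu^m(H)^2$. Positivity gives $\sum_{j\le J}\|\nu^m\|_j\lesssim b_m$. For $H\in\mathcal I_J$, the variation measure satisfies $|\nu^m|(H)\le|\nu^m(H)|+2L2^{-J}$. As $2^J\ge n$,
$$\sum_{H\in\mathcal I_J}\{|\nu^m|(H)\}^2\lesssim b_m^2.\tag{5}$$

For $H\in\mathcal I_j$, let $o_H^m$ be the supremum of $|\nu^m(H')|$ over intervals $H'\subset H$. Each such $H'$ is a disjoint union of at most two dyadic intervals from each level $j,\dots,J$, and at most two pieces of level-$J$ intervals. Minkowski's inequality and (5) yield
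$$\sum_{H\in\mathcal I_j}(o_H^m)^2\lesssim b_m^2\qquad(0\le j\le J).\tag{6}$$
Taking $j=0$ proves the second claim.

Put $A=\Lambda^T-\hat\Lambda^T$, so that $dA=d\nu^T/R$. Since $1/R$ is monotone and bounded, the oscillation of $A$ on $H$ is $\lesssim o_H^T$. The function $A$ is bounded, and
$$h_0(t)=\hat v_z(t)\{1-e^{A(t)-A(1)}\}.$$
This proves the first claim.

Let $F=h_0/\hat{\mathcal S}^C$. Because $\hat v_z/\hat{\mathcal S}^C$ is bounded and Lipschitz, the oscillation of $F$ on $H\in\mathcal I_j$ is $\lesssim o_H^T+2^{-j}b_T$. By (6), these oscillations have Euclidean norm $\lesssim b_T$ at every level.

Let $F_j$ equal, on each level-$j$ interval, the value of $F$ at its left endpoint. Write
$$F=F_0+\sum_{j=1}^J(F_j-F_{j-1})+(F-F_J).$$
By Cauchy–Schwarz, the term at level $j\ge0$ has integral against $\nu^C$ of size $\lesssim b_T\|\nu^C\|_j$. By (5), the last term contributes $\lesssim b_Tb_C$. Summing proves the third claim. ∎

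### C.2 Proof of Theorem 3

Let $b=\sum_mb_m$. By (3), (4), Lemma 1 and boundedness, the bias of each fitted score in profile $x$ is $\lesssim\min\{1,b(x)^2\}$, and hence also $\lesssim b(x)$. Therefore
$$nB\lesssim\sum_{\lambda_x\ge1}\lambda_xb(x)^2+\sum_{\lambda_x<1}\lambda_xb(x)\le\sum_x\lambda_x(\lambda_x\wedge1)b(x)^2+\Big\{K\sum_x(\lambda_x\wedge1)^2b(x)^2\Big\}^{1/2}.$$
Proposition 1 gives (i). With four accurate fits, it also gives
$$n\hat B=O_p(K^{3/4}+K^{1/2}J^2+J^4)+o_p(n^{1/2}),$$
which proves (ii).

For (iii), take the fits to be those of the interior law $Q$ of Appendix A.2 in every profile. Let $B^*$ be a valid upper confidence bound. For a sufficiently large constant $\kappa'$, the interval
$$\{d\in[-1,1]:|\mathbb P_n(\hat\psi_1-\hat\psi_0-d\hat\psi)|\le B^*+\kappa'n^{-1/2}\}$$
is honest on $\mathcal P$ with some error level $\alpha'<1/2$. When the fits are exact and $B^*=O_p(n^{-1/2})$, its length is $O_p(n^{-1/2})$. This cannot hold along all such sequences, by Theorem 1 and $\sqrt n\rho_n\to\infty$. ∎

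### C.3 Proof of Theorem 4

Condition first on the profiles of the evaluation patients.

*Step 1: each donor contracts the error.* In the notation of Appendix C.1, let $a=\pi_zp_{zs_z}$ and $dF^C=-\mathcal S\,d\mathcal S^C$. One donor maps $v$, in expectation, to
$$\{1-aR(t)\}v(t)+aR(1)+a\int_t^1v\,dF^C .$$
The function $v^*$ is a fixed point. The mean error $h=\mathbb Ev-v^*$ is thus mapped to
$$\mathcal Kh(t)=\{1-aR(t)\}h(t)+a\int_t^1h\,dF^C.$$
We have $F^C(t,1]\le R(t)-R(1)$ and $aR(1)\ge\eta$. With TV denoting total variation, it follows that
$$\|\mathcal Kh\|_\infty\le(1-\eta)\|h\|_\infty,\qquad \mathrm{TV}(\mathcal Kh)\le(1-\eta)\mathrm{TV}(h)+2\|h\|_\infty .$$
Initially $\|h_0\|_\infty\le1$ and $\mathrm{TV}(h_0)\le2$. After $l$ donors,
$$\|h\|_\infty\lesssim(1-\eta)^l(b_T\wedge1),\qquad \mathrm{TV}(h)\lesssim(l+1)(1-\eta)^l .$$
Similarly, $l$ donors for $q$ give $|\mathbb Eq_z-p_{z1}|\lesssim(1-\eta)^l(b_e\wedge1)$.

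*Step 2: bias.* A patient with $k$ predecessors has $l=\lfloor k/2\rfloor$ donors for $v$ and at least $l$ for $q$. The patient and the two donor lists are independent. Since the scores are affine in each of $q$ and $v$, equations (3)–(4) apply at $\mathbb Eq$ and $\mathbb Ev$.

The integral in (4) is $\lesssim\|h\|_\infty$. By integration by parts and Lemma 1, it is also $\lesssim b_C\{\|h\|_\infty+\mathrm{TV}(h)\}$. The patient's bias is consequently at most a constant times
$$(l+1)(1-\eta)^l\,\big[1\wedge\{\min(b_\pi,b_e)+\min(b_T,b_\pi+b_e)+\min(b_T,b_C)\}\big].$$
Each of the three minima is at most
$$b_*=\min(b_\pi+b_e+b_C,\ b_\pi+b_T,\ b_e+b_T).$$
The leading factors are summable over $k$. The conditional bias of each average is therefore
$$\lesssim n^{-1}\sum_x\mathbb I(N_x\ge1)\{b_*(x)\wedge1\}.$$

*Step 3: variance.* A donor with $Z'=z$ erases the previous value of $q_z$. A donor in cell $(z,s_z)$ with $U'\ge1$ erases the previous value of $v_z$. Each such reset has probability at least $\eta$.

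Consider two patients of the same profile with $k$ such patients between them. Except with probability $4(1-\eta)^{\lfloor k/2\rfloor}$, the intervening patients reset all four quantities used by the later one. The later score, multiplied by the indicator of this event, is independent of the earlier score. Their covariance is thus $\lesssim(1-\eta)^{\lfloor k/2\rfloor}$. Different profiles are independent, so each average has conditional variance $\lesssim1/n$.

*Step 4: conclusion.* Put $E_n=|\tilde e-e_g|+\sum_z|\tilde\theta_z-\theta_z|$. Sampling the profiles adds an error of order $n^{-1/2}$. Since $\mathbb P(N_x\ge1)\le\lambda_x\wedge1$, Steps 2–3 and Cauchy–Schwarz give
$$\mathbb EE_n\lesssim n^{-1/2}+\min\Big[\frac Kn,\ \frac{\sqrt K}{n}\Big\{\sum_x(\lambda_x\wedge1)^2b_*(x)^2\Big\}^{1/2}\Big].$$
By Markov's inequality and Proposition 1, $E_n\lesssim n^{-1/2}+\hat R$ with any prescribed probability below one.

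Since $|\tilde\theta_1-\tilde\theta_0-\Delta\tilde e|\le E_n$, part (i) follows. Every $d\in\hat I$ satisfies
$$e_g|d-\Delta|\le E_n+\kappa(n^{-1/2}+\hat R),$$
so $|\hat I|=O_p(n^{-1/2}+\hat R)$. The bound $\hat R\le K/n$ gives (ii).

If a protective set is accurate, Proposition 1 gives $\hat R=O_p\{\sqrt K(\bar K^{1/4}+J^2)/n\}$. If $J^2>\bar K^{1/4}$ and $n$ is large, then $K<J^8$, so $\sqrt KJ^2/n\le n^{-1/2}$. The term in $J$ is therefore always absorbed. As $|\hat I|\le2$, part (iii) follows. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* 60, Article 4.

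Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32, 1805–1840.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proc. SODA*.

Cheng, C., Liu, B., Wruck, L., Li, F. and Li, F. (2023). Multiply robust estimation for causal survival analysis with treatment noncompliance. arXiv:2305.13443.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proc. FOCS*.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *J. R. Stat. Soc. B* 79, 757–777.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* 4, 831–853.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

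Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *J. R. Stat. Soc. B* 84, 1423–1445.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113, 390–400.

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.* 35, 518–539.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

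Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *J. Amer. Statist. Assoc.* 119, 1541–1553.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 251–282.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
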